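# Approximating the resolvent of a sum of maximally monotone operators by resolvents

Claude

*Autonomous unpublished manuscript*

**Abstract.** The averaged alternating modified reflections algorithm computes, in the limit, the resolvent of a sum of two maximally monotone operators. This mapping is firmly nonexpansive, and we ask whether a finite computation can share that property. The algorithm itself does not: after $n$ steps, its worst-case Lipschitz constant is of order $\sqrt n$. We construct a scheme with $n$ resolvent evaluations that is always firmly nonexpansive and whose error is of order $1/n$. If one auxiliary vector is stored, the scheme represents the sum exactly, so it can be nested in other splitting methods with $n$ fixed. The size of that vector is governed by the constant $\tan\frac{\pi}{2n}$, which becomes $\sin\frac{\pi}{2n}$ in a parallel version for finite sums. Both constants are proved to be optimal, for every $n$, among all schemes built from resolvents and fixed linear combinations.

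## 1 Introduction

The *averaged alternating modified reflections (AAMR) algorithm* was designed by Aragón Artacho and Campoy for best approximation problems [3], and they extended it in [4] to maximally monotone operators $A,B$ on a Hilbert space $\mathcal H$. Given $q,y_0\in\mathcal H$, $\gamma>0$, $\beta\in{]0,1[}$ and $\lambda_k\in{]0,1]}$, it can be written as
$$
p_k=J_{\gamma A}(q+y_k),\qquad p_k'=J_{\gamma B}\big(q+2\beta(p_k-q)-y_k\big),\qquad y_{k+1}=y_k+2\beta\lambda_k(p_k'-p_k).\tag{1}
$$
If $\gamma=2(1-\beta)$, $\sum_k\lambda_k(1-\lambda_k)=+\infty$ and $q\in\operatorname{ran}(\operatorname{Id}+A+B)$, the shadows $p_k$ converge strongly to $J_{A+B}(q)$, see [4, Theorem 3.1]. Further analysis and generalizations appear in [2, 5]. The choice $\beta=\frac12$, $\lambda_k=1$, $y_0=0$ gives the Dykstra-like algorithm of [7].

A resolvent is usually needed inside some other algorithm, whose convergence rests on firm nonexpansiveness. In practice (1) must be truncated, which raises the following question.

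> *Is the truncated mapping $q\mapsto p_n$ still a resolvent? If it is not, how well can $J_{A+B}$ be imitated by a true resolvent that is computed with $n$ evaluations of resolvents of $A$ and $B$?*

We show that the worst-case Lipschitz constant of $q\mapsto p_n$ lies within $1$ of $\big(2\beta(1-\beta)\sum_{k<n}\lambda_k\big)^{1/2}$, so the first answer is negative. For the second, we construct a nonexpansive mapping $T_n$ on $\mathcal H\times\mathcal H$, computed with $n$ resolvent evaluations, such that
$$
T_n(p+a+b,\,z)=(p-a-b,\,z)\qquad\text{for }a\in A(p),\quad b\in B(p),\quad z=\tan\left(\tfrac{\pi}{2n}\right)(b-a).\tag{2}
$$
In other words, $T_n$ evaluates the reflected resolvent of $A+B$ without error when it is supplied with a suitable small vector $z$, which it returns unchanged.

This can be used in two ways. Supplying $z=0$ produces a firmly nonexpansive approximation of $J_{A+B}$ with error at most $\frac12\tan(\frac\pi{2n})\|a-b\|$. Passing $z$ from one outer iteration to the next produces nested algorithms that converge to exact solutions for every fixed $n$. We also prove that the constant in (2) cannot be lowered, even for subdifferentials.

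The closest earlier results are the following. For $n=2$, our approximation is the resolvent average [6], the mapping $T_2$ encodes Pierra's product space reformulation [17], and the nested algorithm is the generalized forward–backward method [18]. Chen and Loris [12] proved, for convex minimization, that any fixed number $n$ of warm-started and averaged inner iterations gives exact convergence. The squared dual error enters their Lyapunov function with a weight of order $1/n$, see [12, (27)]. Here the weight is of order $1/n^2$, and the operators need not be subdifferentials. An error of order $1/n$ in computing $J_{A+B}(q)$ is available from the accelerated methods in [11, 13]. To our knowledge, it has not been obtained before with firmly nonexpansive mappings.

Our schemes are resolvent splittings in the sense of Ryu [19], without the restriction to one evaluation per operator imposed in [1, 15, 19]. The multipliers in our lower bound are obtained by the duality argument of performance estimation [1, 20]. Two ideas come from quantum computing. A vector that assists a computation and is returned unchanged is called a *catalyst* in [9]. The use of two reflections to create a slow rotation, and of angles to prove optimality, goes back to the study of Grover's algorithm [14, 21].

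Section 2 sets up the framework and two lemmas. Section 3 analyzes the truncated AAMR algorithm and presents the new scheme, whose parallel version is given in Section 4. Optimality is established in Section 5.

## 2 Preliminaries

In what follows, $\mathcal H\neq\{0\}$ is a real Hilbert space, and its powers carry the usual product norm. The resolvent of $A:\mathcal H\rightrightarrows\mathcal H$ is $J_A:=(\operatorname{Id}+A)^{-1}$, and its reflected resolvent is $R_A:=2J_A-\operatorname{Id}$. We write $N_U$ and $P_U$ for the normal cone to, and the projector onto, a closed convex set $U$. A mapping $C$ is *$\mu$-cocoercive* if $\langle Cx-Cy,x-y\rangle\ge\mu\|Cx-Cy\|^2$ for all $x,y$, and *firmly nonexpansive* if this holds with $\mu=1$. For $\boldsymbol a=(a_1,\dots,a_r)\in\mathcal H^r$, we set
$$
\Delta(\boldsymbol a):=\Big(\sum_{i<j}\|a_i-a_j\|^2\Big)^{1/2}.
$$

**Fact 2.1.** *For $F:\mathcal H\to\mathcal H$, the following are equivalent: $F$ is firmly nonexpansive; $2F-\operatorname{Id}$ is nonexpansive; $F$ is the resolvent of a maximally monotone operator.*

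*Proof.* See [8, Proposition 4.4 and Corollary 23.9]. ∎

**Fact 2.2 (Forward–backward algorithm).** *Let $F:\mathcal H\to\mathcal H$ be firmly nonexpansive, let $C:\mathcal H\to\mathcal H$ be $\mu$-cocoercive and let $\gamma\in{]0,2\mu[}$. If $F\circ(\operatorname{Id}-\gamma C)$ has a fixed point, then its iterates converge weakly to one.*

*Proof.* Combine Fact 2.1 with [8, Theorem 26.14]. ∎

We now specify the finite computations under consideration.

**Definition 2.1.** A *resolvent scheme* for $r\ge2$ operators, with $d$ auxiliary variables and $N$ calls, has variables $\omega=(\boldsymbol q,v_1,\dots,v_N)$, where $\boldsymbol q=(q,z_1,\dots,z_d)$. It consists of:

1. for each $k=1,\dots,N$, an index $i(k)\in\{1,\dots,r\}$, a stepsize $\gamma_k>0$ and a linear form $u_k$ in $(\boldsymbol q,v_1,\dots,v_{k-1})$;
2. a list $\boldsymbol q^+$ of $1+d$ linear forms in $\omega$.

We put $x_k:=u_k-\gamma_kv_k$ and $K_i:=\{k:i(k)=i\}$. All these forms have real coefficients, so they can be evaluated on $\mathbb R^{1+d+N}$ or on $\mathcal H^{1+d+N}$.

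A point $\omega\in\mathcal H^{1+d+N}$ is a *run* for maximally monotone operators $A_1,\dots,A_r$ if $v_k\in A_{i(k)}(x_k)$ for every $k$; that is, if
$$
x_k=J_{\gamma_kA_{i(k)}}(u_k),\qquad k=1,\dots,N.
$$
Each input $\boldsymbol q$ determines exactly one run, and the *mapping of the scheme* is $T:\boldsymbol q\mapsto\boldsymbol q^+$.

The scheme has *$n$ rounds* if its calls are divided into $n$ consecutive blocks, so that each $u_k$ involves only $\boldsymbol q$ and variables $v_l$ from earlier blocks. It is *sequential* if, moreover, each block uses a single operator. In particular, any scheme with $n$ calls is sequential with $n$ rounds.

**Definition 2.2.** A resolvent scheme is a *realization of the sum with constant $\kappa$* if the following hold for all maximally monotone $A_1,\dots,A_r$.

- **(R1)** $T$ is nonexpansive.
- **(R2)** If $a_i\in A_i(p)$ for $i=1,\dots,r$, then there is $\boldsymbol z\in\mathcal H^d$ such that
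$$
T\Big(p+\sum_ia_i,\ \boldsymbol z\Big)=\Big(p-\sum_ia_i,\ \boldsymbol z\Big)\qquad\text{and}\qquad\|\boldsymbol z\|\le\kappa\,\Delta(\boldsymbol a).
$$

Up to the factor $\sqrt r$, the quantity $\Delta(\boldsymbol a)$ is the norm of the multiplier of the consensus constraint in the product space reformulation.

**Proposition 2.1.** *Consider a realization with constant $\kappa$, and let $S(q)$ be the first component of $\frac12(\operatorname{Id}+T)(q,0)$. Then $S$ is the resolvent of a maximally monotone operator. If $a_i\in A_i(p)$ for all $i$ and $q=p+\sum_ia_i$, then*
$$
\|S(q)-p\|\le\tfrac\kappa2\,\Delta(\boldsymbol a).
$$

*Proof.* The first component of $T(q,0)$ is $2S(q)-q$, so the first claim follows from (R1) and Fact 2.1. With $\boldsymbol z$ as in (R2), the first component of $T(q,\boldsymbol z)$ is $2p-q$. Hence $2\|S(q)-p\|\le\|\boldsymbol z\|$. ∎

The next lemma is our tool for verifying (R1) and (R2). It also excludes spurious solutions, with no constraint qualification. The end of its proof is the transportation argument of [10].

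**Lemma 2.1.** *Suppose that there are weights $w_k>0$ and a mapping $Z:\mathcal H^r\to\mathcal H^d$ with the following properties.*

*(a) At every point of $\mathcal H^{1+d+N}$,*
$$
\|\boldsymbol q^+\|^2+4\sum_kw_k\langle x_k,v_k\rangle\le\|\boldsymbol q\|^2.\tag{3}
$$

*(b) For all $p\in\mathcal H$ and $\boldsymbol a\in\mathcal H^r$, the point $\omega(p,\boldsymbol a)$ given by $\boldsymbol q=(p+\sum_ia_i,Z\boldsymbol a)$ and $v_k=a_{i(k)}$ satisfies $x_k=p$ for all $k$, and $\boldsymbol q^+=(p-\sum_ia_i,Z\boldsymbol a)$.*

*Then, for all maximally monotone $A_1,\dots,A_r$, the mapping $T$ is nonexpansive and*
$$
v\in\sum_iA_i(p)\quad\Longleftrightarrow\quad T(p+v,\boldsymbol z)=(p-v,\boldsymbol z)\ \text{ for some }\boldsymbol z.\tag{4}
$$
*When $v=\sum_ia_i$ with $a_i\in A_i(p)$, one can take $\boldsymbol z=Z\boldsymbol a$.*

*Proof.* The difference of two runs satisfies $\langle x_k,v_k\rangle\ge0$ by monotonicity, so (3) shows that $T$ is nonexpansive. If $a_i\in A_i(p)$ for all $i$, then $\omega(p,\boldsymbol a)$ is a run by (b). This proves the direct implication and the last assertion.

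For the converse, let $\omega$ be a run with input $(p+v,\boldsymbol z)$ and output $(p-v,\boldsymbol z)$. Applying (3) to $\omega-\omega(\tilde p,\tilde{\boldsymbol a})$ gives
$$
\sum_kw_k\langle x_k-\tilde p,\,v_k-\tilde a_{i(k)}\rangle\le\Big\langle p-\tilde p,\ v-\sum_i\tilde a_i\Big\rangle\qquad\text{for all }\tilde p,\tilde{\boldsymbol a}.\tag{5}
$$
The difference of the two sides is affine in each of $\tilde p,\tilde a_1,\dots,\tilde a_r$ separately and never changes sign. It is therefore independent of these variables, which means that
$$
\sum_{k\in K_i}w_k=1,\qquad\sum_{k\in K_i}w_kx_k=p,\qquad\sum_kw_kv_k=v.
$$
Set $a_i:=\sum_{k\in K_i}w_kv_k$, so that $\sum_ia_i=v$. By monotonicity,
$$
\varepsilon_i:=\sum_{k\in K_i}w_k\langle x_k-p,v_k-a_i\rangle=\frac12\sum_{k,l\in K_i}w_kw_l\langle x_k-x_l,v_k-v_l\rangle\ge0.
$$
Taking $(\tilde p,\tilde{\boldsymbol a})=(p,\boldsymbol a)$ in (5) yields $\sum_i\varepsilon_i\le0$, so every $\varepsilon_i$ vanishes. Consequently, for every $(x,y)\in\operatorname{gra}A_i$,
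$$
\langle p-x,a_i-y\rangle=\sum_{k\in K_i}w_k\langle x_k-x,v_k-y\rangle\ge0.
$$
Maximality gives $a_i\in A_i(p)$. ∎

For our negative results, we need the different calls to one operator to behave independently. We call a run *strict* if it is a run for the subdifferentials of continuous strictly convex functions $f_i:\mathcal H\to\mathbb R$, and if, for each $i$, the points $x_k$ with $k\in K_i$ are pairwise distinct.

**Lemma 2.2.** *Let $\omega^0$ be a strict run, and let $\omega\in\mathcal H^{1+d+N}$ satisfy $\langle x_k,v_k\rangle\ge0$ for all $k$. For every sufficiently small $\varepsilon>0$, there are piecewise affine convex functions $g_1,\dots,g_r$ such that both $\omega^0$ and $\omega^0+\varepsilon\omega$ are runs for $\partial g_1,\dots,\partial g_r$.*

*Proof.* For $k\in K_i$, define
$$
\ell_k(x):=f_i(x_k^0)+\langle v_k^0,x-x_k^0\rangle,\qquad \ell_k^\varepsilon(x):=\ell_k(x)+\varepsilon\langle v_k,\,x-x_k^0-\varepsilon x_k\rangle.
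$$
Let $g_i$ be the maximum of these functions over $k\in K_i$, with $g_i:=0$ if $K_i=\emptyset$. Strict convexity gives $\ell_l(x_k^0)<\ell_k(x_k^0)$ for $l\in K_i\setminus\{k\}$. Thus, for small $\varepsilon$, only $\ell_k$ and $\ell_k^\varepsilon$ can be active at $x_k^0$ and at $x_k^0+\varepsilon x_k$.

The difference $\ell_k^\varepsilon-\ell_k$ equals $-\varepsilon^2\langle x_k,v_k\rangle\le0$ at the first point and vanishes at the second. Hence $v_k^0\in\partial g_i(x_k^0)$ and $v_k^0+\varepsilon v_k\in\partial g_i(x_k^0+\varepsilon x_k)$. ∎

## 3 From modified reflections to rotating reflections

We first measure how far the truncated AAMR algorithm is from being a resolvent.

**Proposition 3.1 (Lipschitz constant of AAMR).** *Suppose that $\dim\mathcal H\ge2$. Fix $y_0$, the parameters in (1) and $n\ge1$. Let $L_n$ be the supremum, over all maximally monotone $A$ and $B$, of the Lipschitz constant of $q\mapsto p_n$. Then $L_n>1$ and*
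$$
\Lambda_n-\tfrac12\le L_n\le\Lambda_n+1,\qquad\text{where }\ \Lambda_n:=\Big(2\beta(1-\beta)\sum_{k<n}\lambda_k\Big)^{1/2}.
$$
*The lower bounds already hold for subdifferentials of piecewise affine convex functions.*

*Proof.* The computation of $p_n$ is a resolvent scheme with input $(q,y_0)$. Take the difference of two runs with the same $y_0$, denote it by the same letters, and normalize it so that $\|q\|=1$. It satisfies $y_0=0$, the last equation in (1), and
$$
\langle p_k,\,q+y_k-p_k\rangle\ge0,\qquad\langle p_k',\,q+2\beta(p_k-q)-y_k-p_k'\rangle\ge0.\tag{6}
$$
Put $Y_k:=y_k+\beta q$. Adding the two inequalities gives
$$
\begin{aligned}
\langle Y_k,p_k-p_k'\rangle&\ge\beta\|p_k-p_k'\|^2+(1-\beta)\big(\langle p_k,p_k-q\rangle+\langle p_k',p_k'-q\rangle\big)\\
&\ge\beta\|p_k-p_k'\|^2-\tfrac{1-\beta}2.
\end{aligned}
$$
Since $Y_{k+1}=Y_k-2\beta\lambda_k(p_k-p_k')$ and $\lambda_k\le1$, we obtain $\|Y_{k+1}\|^2\le\|Y_k\|^2+2\beta(1-\beta)\lambda_k$. Therefore
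$$
\|p_n\|\le\|q+y_n\|\le1-\beta+\sqrt{\beta^2+\Lambda_n^2}\le1+\Lambda_n.
$$

For the lower bounds, take orthonormal vectors $q$ and $e$. Starting from $\rho_0:=0$, let $\alpha_k\in{]0,\frac12]}$ solve $\alpha_k(\rho_k+\alpha_k)=\frac14$, and put $\rho_{k+1}:=\rho_k+4\beta(1-\beta)\lambda_k\alpha_k$. Define $y_k:=\rho_ke$, $p_n:=q+y_n$ and
$$
p_k:=\tfrac12q-\alpha_ke,\qquad p_k':=\tfrac12q+(1-2\beta)\alpha_ke\qquad(k<n).
$$
These vectors satisfy the last equation in (1), and they satisfy (6) with equality. Moreover, $\alpha_k(\rho_k+\frac12)\ge\frac14$, whence
$$
(\rho_{k+1}+\tfrac12)^2\ge(\rho_k+\tfrac12)^2+2\beta(1-\beta)\lambda_k.
$$
Thus $\|p_n\|=\sqrt{1+\rho_n^2}$ exceeds both $1$ and $\Lambda_n-\frac12$.

By Lemma 2.2, it only remains to exhibit a strict run with the prescribed $y_0$. Choose $c\ne y_0$, and run (1) with $q=0$, $\gamma A=\operatorname{Id}+c$ and $\gamma B=\operatorname{Id}-c$. Then $p_0=\frac12(y_0-c)\neq0$, $p_k'=(\beta-1)p_k$ and $p_{k+1}=\big(1-\lambda_k\beta(2-\beta)\big)p_k$. The last factor lies in $]0,1[$, so the run is strict. ∎

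Our replacement for AAMR works in $\mathcal H\times\mathcal H$. Each step applies a reflected resolvent along one direction of the plane $\mathbb R^2$ and leaves the orthogonal direction untouched. The direction turns by $\pi/n$ between steps. From now on we write
$$
\theta_k:=\frac{(2k-1)\pi}{2n},\qquad s_k:=\sin\theta_k,\qquad c_k:=\cos\theta_k,
$$
and $(\alpha,\alpha')v:=(\alpha v,\alpha'v)$ for $\alpha,\alpha'\in\mathbb R$ and $v\in\mathcal H$. Note that $s_k>0$ for $k=1,\dots,n$.

**Theorem 3.1 (Rotating reflections scheme).** *Let $A,B:\mathcal H\rightrightarrows\mathcal H$ be maximally monotone and let $n\ge2$. Put $M_k:=A$ for odd $k$, $M_k:=B$ for even $k$, and $\gamma_k:=2s_1/s_k$. Given $(y_0,z_0)=(q,z)$, set*
$$
\begin{aligned}
&\text{for }k=1,\dots,n:\\
&\left\lfloor\begin{array}{l}
u_k=y_{k-1}-\dfrac{c_k}{s_k}\,z_{k-1},\\[4pt]
x_k=J_{\gamma_kM_k}(u_k),\qquad v_k=(u_k-x_k)/\gamma_k,\\[4pt]
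(y_k,z_k)=(y_{k-1},z_{k-1})-4s_1\,(s_k,-c_k)\,v_k,
\end{array}\right.
\end{aligned}\tag{7}
$$
*and define $T_n(q,z):=\big(y_n,(-1)^{n+1}z_n\big)$. Then:*

*(i) $T_n$ is nonexpansive and satisfies (2), so the scheme is a realization of the sum with constant $\tan\frac\pi{2n}$;*

*(ii) $v\in(A+B)(p)$ if and only if $T_n(p+v,z)=(p-v,z)$ for some $z\in\mathcal H$;*

*(iii) the mapping $S_n(q):=\frac12(q+y_n)$, computed with $z=0$, is the resolvent of a maximally monotone operator, and*
$$
\|S_n(q)-J_{A+B}(q)\|\le\tfrac12\tan\left(\tfrac\pi{2n}\right)\|a-b\|
$$
*whenever $q=p+a+b$ with $a\in A(p)$ and $b\in B(p)$.*

*Proof.* We verify the hypotheses of Lemma 2.1. For arbitrary $v_k$, and with $x_k=u_k-\gamma_kv_k$, the last line of (7) gives
$$
\|(y_k,z_k)\|^2-\|(y_{k-1},z_{k-1})\|^2=-8s_1s_k\langle u_k,v_k\rangle+16s_1^2\|v_k\|^2=-8s_1s_k\langle x_k,v_k\rangle.
$$
Summing over $k$ yields (3), with equality, for $w_k=2s_1s_k$.

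Now fix $p,a,b\in\mathcal H$ and let $\tau:=s_1/c_1=\tan\frac\pi{2n}$. For $k=0,\dots,n+1$, put $v_k:=a$ if $k$ is odd and $v_k:=b$ if $k$ is even. Consider the sequence
$$
(y_k,z_k):=(p,0)+\frac1{c_1}\Big((c_k,s_k)\,v_{k+1}+(c_{k+1},s_{k+1})\,v_k\Big),\qquad k=0,\dots,n.\tag{8}
$$
Since $\theta_0=-\theta_1$, it starts at $\big(p+a+b,\tau(b-a)\big)$. It obeys the last line of (7), because $v_{k+1}=v_{k-1}$ and
$$
(c_{k+1}-c_{k-1},\,s_{k+1}-s_{k-1})=-2\sin\left(\tfrac\pi n\right)(s_k,-c_k)=-4s_1c_1\,(s_k,-c_k).
$$
Furthermore,
$$
s_ku_k=s_ky_{k-1}-c_kz_{k-1}=s_kp+\frac{\sin(\theta_k-\theta_{k-1})}{c_1}\,v_k=s_kp+2s_1v_k,
$$
so $x_k=u_k-\gamma_kv_k=p$. Finally, $\theta_n=\pi-\theta_1$ and $\theta_{n+1}=\pi+\theta_1$, whence
$$
(y_n,z_n)=\big(p-a-b,\ (-1)^{n+1}\tau(b-a)\big).
$$
Thus hypothesis (b) holds with $Z(a,b)=\tau(b-a)$. Lemma 2.1 gives (i) and (ii), and Proposition 2.1 gives (iii). ∎

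**Example 3.1.** For $n=2$ we recover the resolvent average $S_2=\frac12(J_{2A}+J_{2B})$. For $n=3$, the scheme with $z=0$ reads
$$
x_1=J_{2A}(q),\quad x_2=J_B\Big(\frac{q+x_1}2\Big),\quad x_3=J_{2A}(q+2x_2-2x_1),\quad S_3(q)=\frac{x_1+2x_2+x_3}4.
$$

We next insert the scheme in an outer algorithm, with no stopping rule for the inner loop.

**Corollary 3.1 (Nested forward–backward algorithm).** *Let $A,B$ be maximally monotone, let $C:\mathcal H\to\mathcal H$ be $\mu$-cocoercive and let $\gamma\in{]0,2\mu[}$. Suppose that $a+b+Cp=0$ for some $a\in A(p)$ and $b\in B(p)$. Fix $n\ge2$, and let $T_n$ be the mapping of Theorem 3.1 for $\gamma A$ and $\gamma B$. Given $p^0\in\mathcal H$ and $z^0=0$, set*
$$
(p^{j+1},z^{j+1})=\tfrac12(\operatorname{Id}+T_n)\big(p^j-\gamma Cp^j,\ z^j\big),\qquad j=0,1,2,\dots.
$$
*Then $(p^j)$ converges weakly to a zero of $A+B+C$, and for every $m$,*
$$
\|p^m-p\|^2+\gamma(2\mu-\gamma)\sum_{j<m}\|Cp^j-Cp\|^2\le\|p^0-p\|^2+\gamma^2\tan^2\left(\tfrac\pi{2n}\right)\|a-b\|^2.\tag{9}
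$$

*Proof.* The mapping $\frac12(\operatorname{Id}+T_n)$ is firmly nonexpansive, and $(x,z)\mapsto(Cx,0)$ is $\mu$-cocoercive. A pair $(x,z)$ is fixed by the iteration if and only if $T_n(x-\gamma Cx,z)=(x+\gamma Cx,z)$.

By Theorem 3.1(i), the pair $(p,z^\star)$ with $z^\star:=\gamma\tan(\frac\pi{2n})(b-a)$ is fixed. By Theorem 3.1(ii), the first component of every fixed point is a zero of $A+B+C$. Convergence now follows from Fact 2.2. Nonexpansiveness and cocoercivity also give
$$
\|p^{j+1}-p\|^2+\|z^{j+1}-z^\star\|^2\le\|p^j-p\|^2+\|z^j-z^\star\|^2-\gamma(2\mu-\gamma)\|Cp^j-Cp\|^2,
$$
and summing proves (9). ∎

Without its last term, (9) is the usual estimate for the forward–backward algorithm with the exact resolvent $J_{\gamma(A+B)}$. Since $\tan\frac\pi{2n}\le\frac2n$, that estimate is at most doubled once $n\ge2\gamma\|a-b\|/\|p^0-p\|$. This number of inner evaluations does not depend on the accuracy sought.

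**Remark 3.1 (Comparison with averaging).** The device of [12] and [9, Theorem 3.2] is to repeat an inner step with the same $q$, hand over the auxiliary variable, and average the results. If this is done with $m$ copies of $T_2$, and the auxiliary variable is rescaled by $\sqrt m$, one obtains a realization with $n=2m$ calls and constant $\sqrt{2/n}$. Theorem 3.1 therefore reaches a prescribed constant with quadratically fewer calls.

**Remark 3.2 (Compositions).** Operators $A+L^*BL$, as in [12], can be treated through the reformulation in [16]. Let $L:\mathcal H\to\mathcal G$ be linear with $\|L\|\le1$, and let $B$ be maximally monotone on the Hilbert space $\mathcal G$. Put
$$
W:=(\operatorname{Id}-LL^*)^{1/2},\qquad\widetilde L(x,y):=Lx+Wy,\qquad\widetilde A:=A\times N_{\{0\}},\qquad\widetilde B:=\widetilde L^*B\widetilde L.
$$
As $\widetilde L\widetilde L^*=\operatorname{Id}$, the operator $\widetilde B$ is maximally monotone and $J_{\gamma\widetilde B}=\operatorname{Id}-\widetilde L^*(\operatorname{Id}-J_{\gamma B})\widetilde L$, see [8, Proposition 23.25].

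If $q=p+a+L^*b$ with $a\in A(p)$ and $b\in B(Lp)$, then $(a,-Wb)\in\widetilde A(p,0)$ and $\widetilde L^*b\in\widetilde B(p,0)$. Hence the first component of $S_n(q,0)$ is firmly nonexpansive in $q$, and it lies within $\frac12\tan(\frac\pi{2n})\big(\|q-p\|+2\|b\|\big)$ of $p$. The square root need not be computed: all second components have the form $Wy'$, and it suffices to store $y'$.

## 4 Parallel rotating reflections for a finite sum

We now consider $r\ge2$ operators whose resolvents are evaluated simultaneously. Let $\boldsymbol D$ be the diagonal of $\mathcal H^r$. The auxiliary variable lives in $\boldsymbol D^\perp=\{\boldsymbol z:\sum_iz_i=0\}$, which we identify with $\mathcal H^{r-1}$ by an orthogonal change of coordinates.

**Theorem 4.1 (Parallel rotating reflections scheme).** *Let $A_1,\dots,A_r$ be maximally monotone, let $n\ge1$ and put $\gamma_k:=rs_1/s_k$. Given $q\in\mathcal H$ and $\boldsymbol z_0\in\boldsymbol D^\perp$, start from $(y_0,t_0)=(q,0)$ and set*
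$$
\begin{aligned}
&\text{for }k=1,\dots,n:\\
&\left\lfloor\begin{array}{ll}
u_{i,k}=y_{k-1}+\dfrac1{s_k}\big(\sqrt r\,z_{i,k-1}-c_kt_{k-1}\big),&i=1,\dots,r,\\[4pt]
x_{i,k}=J_{\gamma_kA_i}(u_{i,k}),\qquad v_{i,k}=(u_{i,k}-x_{i,k})/\gamma_k,&i=1,\dots,r,\\[4pt]
V_k=\sum_iv_{i,k},\\[4pt]
(y_k,t_k)=(y_{k-1},t_{k-1})-2s_1\,(s_k,-c_k)\,V_k,\\[4pt]
z_{i,k}=\dfrac{2s_1}{\sqrt r}\,(rv_{i,k}-V_k)-z_{i,k-1},&i=1,\dots,r.
\end{array}\right.
\end{aligned}\tag{10}
$$
*Then $T(q,\boldsymbol z_0):=(y_n,\boldsymbol z_n)$ is a realization of the sum with $n$ rounds and constant $\sin\frac\pi{2n}$, and it satisfies (4). In particular, for $\boldsymbol z_0=0$, the mapping $q\mapsto\frac12(q+y_n)$ is a resolvent, and*
$$
\big\|\tfrac12(q+y_n)-J_{\sum_iA_i}(q)\big\|\le\tfrac12\sin\left(\tfrac\pi{2n}\right)\Delta(\boldsymbol a)
$$
*whenever $q=p+\sum_ia_i$ with $a_i\in A_i(p)$.*

*Proof.* Every $\boldsymbol z_k$ belongs to $\boldsymbol D^\perp$. For arbitrary $v_{i,k}$, step $k$ changes $\|(y,t)\|^2$ by
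$$
-4s_1\langle s_ky_{k-1}-c_kt_{k-1},V_k\rangle+4s_1^2\|V_k\|^2,
$$
and it changes $\|\boldsymbol z\|^2$ by
$$
-4s_1\sqrt r\sum_i\langle z_{i,k-1},v_{i,k}\rangle+4s_1^2\Big(r\sum_i\|v_{i,k}\|^2-\|V_k\|^2\Big).
$$
These two quantities add up to $-4s_1s_k\sum_i\langle x_{i,k},v_{i,k}\rangle$. Summing over $k$ and discarding $\|t_n\|^2$ gives (3) with weights $s_1s_k$.

Next, fix $p$ and $\boldsymbol a$, and put $v:=\sum_ia_i$ and $v_{i,k}:=a_i$. The sequences
$$
(y_k,t_k):=(p,0)+\Big(\cos\frac{k\pi}n,\sin\frac{k\pi}n\Big)v,\qquad z_{i,k}:=(Z\boldsymbol a)_i:=\frac{s_1}{\sqrt r}(ra_i-v)
$$
obey the last two lines of (10), with $(y_0,t_0)=(p+v,0)$ and $y_n=p-v$. Since $\theta_k-\frac{(k-1)\pi}n=\theta_1$, we have
$$
s_ku_{i,k}=s_kp+s_1v+s_1(ra_i-v)=s_k(p+\gamma_ka_i),
$$
so $x_{i,k}=p$. Finally,
$$
\|Z\boldsymbol a\|^2=s_1^2\Big(r\sum_i\|a_i\|^2-\|v\|^2\Big)=s_1^2\,\Delta(\boldsymbol a)^2.
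$$
The result follows from Lemma 2.1 and Proposition 2.1. ∎

**Remark 4.1 (Relation to parallel AAMR).** Put $m_{i,k}:=s_ku_{i,k}$, $m'_{i,k}:=s_kR_{\gamma_kA_i}(u_{i,k})$ and $g_k:=c_ky_{k-1}+s_kt_{k-1}$, and let $\boldsymbol g_k:=(g_k,\dots,g_k)$. With $\beta:=\cos^2\frac\pi{2n}$, the addition formulas turn (10) into
$$
\boldsymbol m_{k+1}=(2\beta P_{\boldsymbol D}-\operatorname{Id})\,\boldsymbol m_k'+\sin\left(\tfrac\pi n\right)\boldsymbol g_k,\qquad\boldsymbol g_{k+1}=\cos\left(\tfrac\pi n\right)\boldsymbol g_k-\sin\left(\tfrac\pi n\right)P_{\boldsymbol D}\,\boldsymbol m_k'.
$$
The first term is the modified reflector used in [4, Theorem 4.1], which shrinks the diagonal component. The vector $g_k$ stores the part that would be lost, so that the linear step becomes an isometry.

## 5 Optimality of the two schemes

In (8), the mean of the coefficients of $a$ and $b$ travels from $(1,0)$ to $(-1,0)$ along the unit circle. We show that every realization contains such a path between antipodal points of a sphere, and that its constant limits the length of each step.

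**Theorem 5.1.** *Let $\mathcal H$ be infinite-dimensional. Consider a resolvent scheme with $n$ rounds, and with any number of calls and auxiliary variables. Suppose that (R1) and (R2) hold with constant $\kappa$ whenever $A_1,\dots,A_r$ are subdifferentials of proper, lower semicontinuous convex functions. Then:*

*(i) $\kappa\ge\sin\frac\pi{2n}$;*

*(ii) if $r=2$ and the scheme is sequential, then $n\ge2$ and $\kappa\ge\tan\frac\pi{2n}$.*

*Hence the constants in Theorems 3.1 and 4.1 are the smallest possible.*

*Proof.* **Step 1: a strict run.** Suppose that $u_k=x_l+\gamma_kv_l$ as linear forms, for some $l<k$ with $i(l)=i(k)$. Then $(x_k,v_k)=(x_l,v_l)$ in every run. We may substitute $v_l$ for $v_k$ and delete call $k$, without changing $T$ or adding rounds. Assume that all such calls have been deleted; empty rounds are allowed.

Let $\Omega_k\subseteq\mathbb R^{1+d+N}$ be the open set on which $(x_j-x_l)(v_j-v_l)>0$ for all $l<j\le k$ with $i(l)=i(j)$. We show by induction that it is nonempty, the case $k=0$ being trivial.

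Choose a point of $\Omega_{k-1}$ outside the finitely many hyperplanes $\{u_k=x_l+\gamma_kv_l\}$, where $l<k$ and $i(l)=i(k)$. Take a continuous strictly increasing $\phi:\mathbb R\to\mathbb R$ with $\phi(x_l)=v_l$ for these $l$. Solve $x+\gamma_k\phi(x)=u_k$ and reset $v_k:=\phi(x)$. Then $x_k=x$ differs from each of those $x_l$, so the new point lies in $\Omega_k$.

At a point of $\Omega_N$, interpolate the pairs $(x_k,v_k)$, $k\in K_i$, by a continuous strictly increasing function, and let $F_i$ be a primitive of it. Multiplying the point by a unit vector $e\in\mathcal H$ gives a strict run for the functions $F_i(\langle x,e\rangle)+\|x-\langle x,e\rangle e\|^2$. By Lemma 2.2 and (R1), every $\omega\in\mathcal H^{1+d+N}$ therefore satisfies
$$
\langle x_k,v_k\rangle\ge0\ \text{ for all }k\quad\Longrightarrow\quad\|\boldsymbol q^+\|\le\|\boldsymbol q\|.\tag{11}
$$

**Step 2: multipliers.** As long as some form $u_k$ is identically zero, set $v_k=0$ and delete that call. This preserves (11). It also preserves $T$ when $0\in A_i(0)$ for all $i$, and only such operators are used below.

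There is now a point of $\mathbb R^{1+d+N}$ with $x_kv_k>0$ for all $k$. Indeed, the open set on which this holds for the first $k-1$ calls, if nonempty, contains a point with $u_k\ne0$. At that point we reset $v_k:=u_k/(2\gamma_k)$.

The quantities $\tau_0:=\|\boldsymbol q^+\|^2-\|\boldsymbol q\|^2$ and $\tau_k:=\langle x_k,v_k\rangle$ are linear in the Gram matrix of $\omega$. Every positive semidefinite matrix occurs as such a Gram matrix, because $\dim\mathcal H=\infty$. Hence the vectors $(\tau_0,\dots,\tau_N)$ form a convex cone, which misses the open positive orthant by (11).

Separation gives $\mu_0,\dots,\mu_N\ge0$, not all zero, with $\sum_k\mu_k\tau_k\le0$ on this cone. The point just constructed forces $\mu_0>0$. Thus (3) holds everywhere, with $w_k:=\mu_k/(4\mu_0)\ge0$.

**Step 3: a Euclidean structure.** On $\mathbb R^{1+d+N}$, consider the quadratic form
$$
|\omega|^2:=\|\boldsymbol q\|^2-4\sum_kw_kx_kv_k\ \ge\ \|\boldsymbol q^+\|^2,
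$$
and let $[\cdot,\cdot]$ be its symmetric bilinear form. Factoring out the null vectors gives a Euclidean space $E$.

Let $e_k$ be the coordinate vector of the variable $v_k$. If the round of $l$ is not later than that of $k$, then $x_l(e_k)=-\gamma_k\delta_{kl}$. Consequently, whenever the coordinates of $\omega$ vanish in all rounds later than that of $k$,
$$
[e_k,\omega]=2w_k\big(\gamma_kv_k(\omega)-x_k(\omega)\big)=2w_k\big(2\gamma_kv_k(\omega)-u_k(\omega)\big).\tag{12}
$$
In particular, the vectors $e_k$ of one round are mutually orthogonal. Let $P_j$ be the orthogonal projector of $E$ onto the span of those in round $j$.

Let $\eta$ be the coordinate vector of the variable $q$, so that $|\eta|=1$. Applying (R2) with $A_i=0$ for all $i$ gives $\boldsymbol q^+(\eta)=(1,0,\dots,0)$. The positive semidefinite form $|\omega|^2-\|\boldsymbol q^+\|^2$ thus vanishes at $\eta$. By the Cauchy–Schwarz inequality for this form,
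$$
[\eta,\omega]\ \text{ equals the first coordinate of }\boldsymbol q^+(\omega),\qquad\text{for every }\omega.\tag{13}
$$

**Step 4: a path of reflections.** Take orthonormal vectors $h_1,\dots,h_r\in\mathcal H$ with mean $\bar h$. For $\varepsilon>0$, define
$$
a_i:=\bar h+\varepsilon(h_i-\bar h),\qquad A_i:=\operatorname{Id}+N_{\{a_i\}^\perp}.
$$
The vectors $a_i$ are linearly independent, and $\Delta(\boldsymbol a)^2=\varepsilon^2r(r-1)$. Each $A_i$ is a subdifferential with $A_i(0)=\mathbb Ra_i$.

By (R2) with $p=0$, there is a run with input $(\sum_ia_i,\boldsymbol z)$ and output $(-\sum_ia_i,\boldsymbol z)$, where $\|\boldsymbol z\|\le\kappa\Delta(\boldsymbol a)$. Along it, $\langle x_k,v_k\rangle=\|x_k\|^2$. Input and output have the same norm, so (3) forces $x_k=0$, and hence $v_k\in\mathbb Ra_{i(k)}$, whenever $w_k>0$.

Project each component of this run orthogonally onto $\operatorname{span}\{a_1,\dots,a_r\}$, and let $\xi_i\in\mathbb R^{1+d+N}$ collect the coefficients of $a_i$. This operation commutes with all the linear forms. Therefore
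$$
\boldsymbol q(\xi_i)=(1,\zeta_i),\qquad\boldsymbol q^+(\xi_i)=(-1,\zeta_i)
$$
for some $\zeta_i\in\mathbb R^d$, and
$$
w_kx_k(\xi_i)=0\ \text{ for all }i,k,\qquad w_kv_k(\xi_i)=0\ \text{ if }i\ne i(k).\tag{14}
$$
If $\bar\zeta$ denotes the mean of the $\zeta_i$, the coefficient of $h_i$ in the projection of $\boldsymbol z$ is $\bar\zeta+\varepsilon(\zeta_i-\bar\zeta)$. It follows that
$$
r\|\bar\zeta\|^2+\varepsilon^2\sum_i\|\zeta_i-\bar\zeta\|^2\le\|\boldsymbol z\|^2\le\kappa^2\varepsilon^2r(r-1).\tag{15}
$$

For $j=0,\dots,n$, let $\xi_i^j$ be obtained from $\xi_i$ by setting to zero the coordinates $v_k$ of the rounds after $j$. For $k$ in round $j$, (12) and (14) give
$$
[e_k,\xi_i^{j-1}+\xi_i^j]=-4w_kx_k(\xi_i)=0,
$$
while $\xi_i^j-\xi_i^{j-1}$ lies in the range of $P_j$. This proves the first of the following relations in $E$, and the second is immediate from (12) and (14):
$$
\xi_i^j=(\operatorname{Id}-2P_j)\,\xi_i^{j-1},\qquad[e_k,\xi_i^j]=0\ \text{ for }k\text{ in round }j\text{ with }i(k)\ne i.\tag{16}
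$$
Also $[\eta,\xi_i^n]=-1$, by (13).

Neither $E$ nor the projectors $P_j$ depend on $\varepsilon$. By (15), we can let $\varepsilon\to0$ along a sequence for which the $\zeta_i$ converge. Then all the $\xi_i^j$ converge in $E$. We keep the same names for the limits, which satisfy (16), $[\eta,\xi_i^n]=-1$, $\bar\zeta=0$ and $\sum_i\|\zeta_i\|^2\le\kappa^2r(r-1)$.

Put $m^j:=\frac1r\sum_i\xi_i^j$. Then $m^0=\eta$, and the relations
$$
|m^j|=1,\qquad[\xi_i^j-m^j,m^j]=0,\qquad\sum_i|\xi_i^j-m^j|^2\le\kappa^2r(r-1)\tag{17}
$$
hold for $j=0$. They hold for every $j$, because reflections are isometries. As $[\eta,m^n]=-1$, we conclude that $m^n=-m^0$. By the triangle inequality for angles, there is a round $j$ for which the angle $\varphi\in[0,\pi]$ between $m^{j-1}$ and $m^j$ is at least $\pi/n$.

**Step 5: the length of one step.** By (16), the vectors $P_j\xi_1^j,\dots,P_j\xi_r^j$ are mutually orthogonal. Their mean is $P_jm^j$, so $\sum_i|P_j\xi_i^j|^2=r^2|P_jm^j|^2$. Together with (17), this yields
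$$
r(r-1)\,|P_jm^j|^2=\sum_i|P_j(\xi_i^j-m^j)|^2\le\kappa^2r(r-1).
$$
Since $|P_jm^j|=\frac12|m^j-m^{j-1}|=\sin\frac\varphi2$, assertion (i) follows.

In the setting of (ii), some operator $A_i$ is not called in round $j$, so $\xi_i^j=\xi_i^{j-1}$ by (16). For $r=2$, the two terms of the sum in (17) are equal, and each is at most $\kappa^2$. Hence this common vector makes an angle of at most $\arctan\kappa$ with both $m^{j-1}$ and $m^j$. We obtain
$$
\frac\pi n\le\varphi\le2\arctan\kappa<\pi,
$$
which proves (ii). ∎

Theorem 5.1 concerns the constant of a realization. We do not claim that the constant in the error bound of Theorem 3.1(iii) is the least possible. A standard polynomial argument shows, however, that little could be gained even by giving up nonexpansiveness.

**Remark 5.1.** Let $\dim\mathcal H\ge2$, and let $S$ be the mapping of a scheme with $n$ rounds and $d=0$. Suppose that $\|S(q)-p\|\le c\|a-b\|$ whenever $q=p+a+b$ with $a\in A(p)$ and $b\in B(p)$. Then $c\ge\frac1{2n}$.

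To see this, work in a plane of $\mathcal H$. Take $q=(1,0)$, and let $A,B$ be the normal cones to the lines spanned by $(\cos\frac\vartheta2,\pm\sin\frac\vartheta2)$. The entries of the two projectors are trigonometric polynomials of degree one in $\vartheta$. Thus $F(\vartheta):=\langle S(q),q\rangle$ has degree at most $n$.

For $\vartheta=0$ we have $p=q$ and $a=b=0$, so $F(0)=1$. For $0<\vartheta<2\pi$ we have $p=0$ and $a,b=\frac12(1,\mp\cot\frac\vartheta2)$, so $|F(\vartheta)|\le c\,|\cot\frac\vartheta2|$. In particular $F(\pi)=0$. Therefore $G(\vartheta):=F(\vartheta)\tan\frac\vartheta2$ is again a trigonometric polynomial of degree at most $n$, with $|G|\le c$ and $G'(0)=\frac12$. Bernstein's inequality $\|G'\|_\infty\le n\|G\|_\infty$ (see [22, Chapter X]) gives the claim.

The error bound of the resolvent $S_n$ is thus within the factor $n\tan\frac\pi{2n}$ of the best one available to any resolvent scheme with $n$ calls. This factor never exceeds $2$ and tends to $\pi/2$.
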